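# On the unequal speeds of path-following methods for two homogeneous self-dual formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno and Todd showed that the homogeneous self-dual formulations of Ye, Todd, and Mizuno and of Nesterov, Todd, and Ye are projectively equivalent, but that their path-following methods correspond only in part. We prove that the mismatch changes convergence rates. In an $\ell_2$-neighborhood of radius at most $1/2$, the largest-step method for the second formulation converges linearly with ratio exactly $1/2$ on every linear program on which it does not terminate. For the first formulation it is known to be superlinear.

More generally, consider any nonterminating method for the second formulation that always steps forward to the boundary of an $\ell_p$-neighborhood. Its ratio is at least $1/3$ if the solution is unique, or if the neighborhood is as above and the step sizes are at most one. This constant is sharp. On a family of $L$-bit problems, such methods need $\Omega(L)$ iterations in the narrow neighborhood to reach a certificate of unboundedness, while the first formulation needs $O(\log L)$. Finally, if the central path is not straight, a degree-$k$ Taylor predictor from a central point has order at least $k+1$ in the first formulation and exactly $1+1/k$ in the second.

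## 1. Introduction

Ye, Todd, and Mizuno [14] embed a linear program in a self-dual problem, (HSDP$_1$), whose duality gap is driven to zero. Nesterov, Todd, and Ye [11] use a related system, (HSDP$_2$), whose gap is driven to infinity. Mizuno and Todd [6] proved that a projective map identifies the two feasible regions, central paths, and families of neighborhoods. It also identifies the potential-reduction methods and the predictor-corrector methods.

For other path-following methods their result is partial. Long-step methods correspond only when the centering parameter $\gamma_1$ of the first formulation exceeds $1/2$, and largest-step methods do not correspond. This leaves open the possibility that the methods have different iterates but the same speed.

We show that the speeds differ. Call the factor by which an iteration improves the gap its *gain*. In an $\ell_2$-neighborhood of radius at most $1/2$, the following holds for every linear program and every nonterminating run (Theorems 1 and 2).

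| Method | Asymptotic gain |
|---|---|
| (HSDP$_1$), largest step | $\infty$ (known) |
| (HSDP$_2$), largest step | exactly $2$ |
| (HSDP$_1$), long step with fixed $0<\gamma_1\le 1/2$ | exactly $2/\gamma_1-1$ |
| (HSDP$_2$), any forward steps of size at most one that end on the neighborhood's boundary | at most $3$ |

If the solution is unique, the last two lines hold for all $\ell_p$-neighborhoods and without the bound on the step size. Since $2/\gamma_1-1>3$ exactly when $\gamma_1<1/2$, the threshold in [6] cannot be lowered within this class of methods, whatever map or parameter rule is used. Section 5 gives an exponential separation in iteration counts. Section 6 shows that the equivalence of predictors, which holds for degree one, fails for every higher degree.

The largest-step method is due to Monteiro and Adler [9] and Mizuno, Yoshise, and Kikuchi [8]. Its superlinear convergence in the usual setting comes from McShane [5] and Bonnans and Gonzaga [1]; see also Gonzaga [2]. We borrow two ideas. The second-order term of a step is negligible when the iterates converge, as in Zhang, Tapia, and Dennis [15]. The large variables perform an approximate centering iteration on the optimal face, as in [1] and Gonzaga and Tapia [3].

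Wright [13] showed that full *primal* barrier steps can be infeasible after a large reduction of the parameter. That effect occurs even at central points. The obstruction in Theorems 1 and 2 is instead an amplification of the centering error by primal-dual steps. We know of no earlier result separating the rates of the two formulations.

## 2. The two formulations and their steps

Consider the problem of minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, where $A$ is $m\times n$ of rank $m$. Put $N:=n+1$. Choose $y^0$ and positive $x^0,\tau^0,s^0,\kappa^0$, scaled so that $(x^0)^Ts^0+\tau^0\kappa^0=N$. Define $b^0,c^0,g^0$ so that this point and $\theta=1$ satisfy

$$Ax-b\tau+b^0\theta=0,\qquad -A^Ty+c\tau-c^0\theta=s,\qquad b^Ty-c^Tx-g^0\theta=\kappa. \tag{1}$$

Problem (HSDP$_1$) minimizes $\theta$ subject to (1), $x,\tau,s,\kappa\ge0$, and

$$-(b^0)^Ty+(c^0)^Tx+g^0\tau=-N. \tag{2}$$

Problem (HSDP$_2$) omits (2), fixes $\theta=1$, and asks for a recession direction.

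From now on we append $\tau$ to $x$ and $\kappa$ to $s$, and suppress $y$. Products, quotients, and roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|=\|\cdot\|_2$. Let $F_i$ be the set of feasible points of (HSDP$_i$) with $x,s>0$, and put $\mu_i:=x^Ts/N$ on $F_i$. We use these facts from [14, 6].

- The gap $x^Ts$ is an affine function on the solution set of either linear system. Under (1) and (2) it equals $N\theta$.
- (HSDP$_1$) has optimal value zero and an optimal solution with $x+s>0$.
- The map $\Phi(x,s):=(x,s)/\theta$ is a bijection from $F_1$ to $F_2$.

We identify points that correspond under $\Phi$. Thus each point has a value $\theta=\mu_1=1/\mu_2$, and the vectors

$$w:=xs/\mu_i,\qquad \delta:=w-e$$

do not depend on $i$. Note that $e^T\delta=0$. For $p\in[1,\infty]$ and $\beta\in(0,1)$, the *neighborhood* is given by $\|\delta\|_p\le\beta$ and its *boundary* by $\|\delta\|_p=\beta$. We call it *narrow* if $p=2$ and $\beta\le1/2$.

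A step for (HSDP$_i$) adds $\alpha_i(\Delta x,\Delta s)$ to a point of $F_i$ and ends in $F_i$. The direction preserves the linear equations and satisfies

$$s\Delta x+x\Delta s=\gamma_i\mu_ie-xs .$$

Since $\Delta x^T\Delta s=0$, we have $\mu_i^+=(1+\alpha_i(\gamma_i-1))\mu_i$. The *gain* is $\rho:=\theta/\theta^+$.

A step for (HSDP$_2$) is *forward* if $\gamma_2\ge1$ and $\alpha_2>0$. Such a step moves toward a central point whose gap is at least the current one. By [6, Lemma 2], forward steps correspond to steps with $1/2<\gamma_1\le1$, through $1/\gamma_1+1/\gamma_2=2$.

**Lemma 1.** *Put $a:=\rho\alpha_1\gamma_1$ for a step for (HSDP$_1$), and $a:=\alpha_2\gamma_2=\rho-1+\alpha_2$ for a step for (HSDP$_2$). Let $\sigma:=a/\rho$ and $\alpha:=1-1/\rho+\sigma$. Let $(x,s)$ and $(x+D_x,s+D_s)$ be the old and new points, both written in $F_1$. Then*

$$sD_x+xD_s=\theta(\sigma e-\alpha w), \tag{3}$$

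$$\delta^+=(1-a)\delta+\rho r,\qquad\text{where } r:=D_xD_s/\theta. \tag{4}$$

**Proof:** For (HSDP$_1$) we have $\alpha=\alpha_1$, and (3) is the Newton equation. For (HSDP$_2$), the Newton equation in the coordinates of $F_2$ reads

$$sx^++xs^+=\mu_2\big((2-\alpha_2)w+ae\big).$$

Multiply by $\theta\theta^+$ to pass to $F_1$, subtract $2\theta w$, and use $2-\alpha_2=1+\rho-a$. This gives (3). It follows that $x^+s^+=\theta((1/\rho-\sigma)w+\sigma e+r)$, and division by $\theta^+$ gives (4). □

If $\|\delta\|_p=\beta\ge\|\delta^+\|_p$, then (4) yields

$$a\le 2+\rho\|r\|_p/\beta,\qquad\text{and so}\qquad \rho<3+\rho\|r\|_p/\beta\ \text{ for a forward step}. \tag{5}$$

If both points are on the boundary, then

$$\big|\,|a-1|-1\,\big|\le\rho\|r\|_p/\beta. \tag{6}$$

A *run* is an infinite sequence of successive steps, from any starting point. It is *greedy* if all but finitely many iterates lie on the boundary. The parameters of a greedy run may be chosen by any rule.

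The two standard examples start in the neighborhood. The *largest-step method* uses a narrow neighborhood, sets $\alpha_i=1$, and chooses $\gamma_i$ to maximize the gain subject to ending in the neighborhood. The *long-step method* fixes $\gamma_1\in(0,1)$ or $\gamma_2>1$ and maximizes over $\alpha_i$. If the admissible gains are unbounded, the method *terminates*, with an optimal solution of (HSDP$_1$) as the limit of the admissible points. Otherwise the step ends on the boundary.

Both methods make uniform progress. The standard estimate [7]

$$\|\Delta x\Delta s\|\le 2^{-3/2}\mu_i\big(\|\delta\|^2+N(\gamma_i-1)^2\big)\big/\min_l w_l$$

shows that $\gamma_i=1\pm\beta/(2\sqrt N)$ is admissible for a full step in a narrow neighborhood. Hence largest steps have $\rho\ge1+\beta/(2\sqrt N)$. Also, any $\alpha_i\in(0,1]$ with $\alpha_i\|\Delta x\Delta s\|_p\le\beta\gamma_i\mu_i$ is admissible, so long steps have $\alpha_i$ bounded away from zero. In both cases $\theta_j\to0$.

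## 3. The iterates near the optimal face

To use (5) and (6), we must show that $r\to0$. We first choose convenient coordinates.

Let $\mathcal A$ be the affine space of pairs $(x,s)$ arising from solutions of (1) and (2), and let $\mathcal L$ be its direction space. The pair determines $\theta$ and $y$, so counting equations gives $\dim\mathcal A\ge N$. The form $\Delta x^T\Delta s$ vanishes on $\mathcal L$, so $\dim\mathcal A=N$. From $(x-x^0)^T(s-s^0)=0$ we obtain

$$x^Ts^0+s^Tx^0=N(1+\theta). \tag{7}$$

Thus feasible points with bounded $\theta$ are bounded.

Fix a strictly complementary solution. In each pair $(x_l,s_l)$, call the variable that is positive there $u_l$, and the other $v_l$. By orthogonality, every optimal solution has $v=0$. Let $u^*$ be the analytic center of the optimal face, that is, the maximizer of $\sum_l\ln u_l$ over it. Replace $(u,v)$ by $(u/u^*,vu^*)$. This preserves $w$, $r$, and the form of (3), and it moves the analytic center to $(e,0)$. Write $\tilde v:=v/\theta$.

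**Lemma 2.** *There are a subspace $T\subseteq\mathbf R^N$ with $e\in T^\perp$ and a skew-symmetric map $B:T^\perp\to T^\perp$ such that*

$$\mathcal A=\{(e+h+Bv,\;v):h\in T,\ v\in T^\perp\},\qquad N\theta=e^Tv .$$

**Proof:** Let $T:=\{h:(h,0)\in\mathcal L\}$. The optimality condition for the analytic center is $e\in T^\perp$. Polarizing $\Delta u^T\Delta v=0$ shows that the projection of $\mathcal L$ onto the $v$-coordinates lies in $T^\perp$. By dimension it equals $T^\perp$.

Hence each $v\in T^\perp$ has a unique $Bv\in T^\perp$ with $(Bv,v)\in\mathcal L$. This map is linear and $v^TBv=0$. Finally, $N\theta=u^Tv=e^Tv$. □

For a step with $\rho\ge1$ we have $\|D_v\|_1\le N(\theta+\theta^+)\le2N\theta$. Therefore

$$\|r\|_p\le2N\|D_u\|_\infty. \tag{8}$$

If (HSDP$_1$) has a unique optimal solution, then $T=\{0\}$, and so $D_u=BD_v$ and $r=O(\theta)$. This is the case when the original problem and its dual have unique optimal solutions.

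The next lemma handles degenerate problems. It follows the idea of [1, 3], but allows $\alpha$ to be as large as two, which full steps for (HSDP$_2$) require.

**Lemma 3.** *Suppose a run satisfies $\|\delta^j\|\le1/2$, $\rho_j\ge1$, and $0\le\sigma_j\le1$ for all $j$. If $\theta_j\to0$ and $\sum_j\sigma_j=\infty$, then $u^j\to e$ and $r^j\to0$.*

**Proof:** Constants in this proof do not depend on $j$. Since $e^T\delta=0$, we have $w\ge\omega e$, where $\omega:=1-\frac12\sqrt{1-1/N}>\frac12$. Both $u$ and $\tilde v$ are bounded and $u\tilde v=w$, so both are also bounded away from zero. If $g^Tg'=0$, then $\tilde vg/\sqrt w$ and $ug'/\sqrt w$ are orthogonal, and hence

$$\|g\|+\|g'\|=O(\|\tilde vg+ug'\|). \tag{9}$$

In particular, there is a unique, bounded pair $(h,\xi_1)\in T\times T^\perp$ with $\tilde vh+u\xi_1=e$.

By (3), (9), and $0\le\sigma\le\alpha$, we have $D_v/\theta=O(\alpha)$. Write $D_u=D_T+BD_v$ with $D_T\in T$. Then (3) becomes

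$$\tilde vD_T+u(D_v/\theta+\alpha\tilde v)=\sigma e+O(\alpha\theta).$$

The vector in parentheses on the left lies in $T^\perp$. Applying (9) again gives

$$u^+=u+\sigma h+O(\alpha\theta). \tag{10}$$

We measure the centrality of $u$ by $\lambda:=\min\{\|e-u\xi\|:\xi\in T^\perp\}$. Let $\xi_0$ attain the minimum; it is bounded. Put

$$f:=e-u\xi_0,\qquad d:=h/u,\qquad q_0:=u\xi_0-w,\qquad q_1:=u\xi_1-w.$$

Both $f$ and $d$ are orthogonal to the subspace $uT^\perp$, which contains $q_0$ and $q_1$. Since $wd=e-u\xi_1$, we have $\|\sqrt w\,d\|^2=d^Te=d^Tf\le\lambda\|d\|$. Thus

$$\|\sqrt w\,d\|\le\lambda/\sqrt\omega,\qquad \|d\|\le\lambda/\omega .$$

The decompositions

$$-\delta=f+q_0,\qquad -\delta/\sqrt w=\sqrt w\,d+q_1/\sqrt w$$

are orthogonal. They give $\|q_0\|\le1/2$ and $\|q_1/\sqrt w\|\le1/(2\sqrt\omega)$. Hence $\|dq_0\|$ and $\|dq_1\|$ are both at most $\lambda/(2\omega)$.

For $\xi:=(1-\sigma)\xi_0+\sigma\xi_1$, direct expansion gives

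$$(u+\sigma h)\xi-e=-(1-\sigma)f+\sigma d\big((1-\sigma)q_0+\sigma q_1\big).$$

The norm of this vector is at most $(1-\nu\sigma)\lambda$, where $\nu:=1-1/(2\omega)>0$. By (10) and $\alpha\theta=\sigma\theta+\theta-\theta^+$, there is a constant $C$ with

$$\lambda_{j+1}\le(1-\nu\sigma_j)\lambda_j+C\sigma_j\theta_j+C(\theta_j-\theta_{j+1}).$$

So $\hat\lambda_j:=\lambda_j+C\theta_j$ satisfies $\hat\lambda_{j+1}\le(1-\nu\sigma_j)\hat\lambda_j+2C\sigma_j\theta_j$. As $\theta_j\to0$ and $\sum\sigma_j=\infty$, it follows that $\lambda_j\to0$.

Any limit point $\bar u$ is therefore positive, with $\bar u-e\in T$ and $e/\bar u\in T^\perp$. Then

$$0=(\bar u-e)^T(e-e/\bar u)=\sum_l(\bar u_l-1)^2/\bar u_l,$$

so $\bar u=e$. Finally, $r^j\to0$ by (8). □

## 4. Rates of path-following methods

We begin with the bound that holds for all parameter rules.

**Theorem 1.** *Consider a run of forward steps for (HSDP$_2$), and assume at least one of the following:*

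*(U) (HSDP$_1$) has a unique optimal solution;*

*(N) $\|\delta\|\le1/2$ and $\alpha_2\le1$ at every iteration.*

*If the run is greedy, then $\limsup\rho_j\le3$. Whether or not it is greedy, $\liminf\rho_j>3$ is possible only if $\delta^j\to0$.*

**Proof:** If $\theta_j$ does not tend to zero, then $\rho_j\to1$ and there is nothing to prove. So let $\theta_j\to0$.

Under (U), we have seen that $r^j\to0$. Under (N), we have $1-1/\rho_j<\sigma_j\le1$. Since $\prod_j(1/\rho_j)=0$, the sum of the $\sigma_j$ diverges, and Lemma 3 gives $r^j\to0$. The first claim now follows from (5).

If $\rho_j\ge\bar\rho>3$ for large $j$, then (4) and $a_j-1>\rho_j-2$ give

$$\|\delta^j\|\le\|\delta^{j+1}\|/(\bar\rho-2)+3\|r^j\|.$$

The $\delta^j$ are bounded because $w>0$ and $e^Tw=N$. Taking upper limits proves the second claim. □

For the standard methods the rates can be found exactly. Part (b) below is known [5, 1, 2] and is included for comparison.

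**Theorem 2.** *For every linear program and every narrow neighborhood, each method below either terminates or behaves as stated.*

*(a) The largest-step method for (HSDP$_2$) has $\rho_j\to2$. Its iterates, written in $F_1$, converge to the analytic center of the optimal face.*

*(b) The largest-step method for (HSDP$_1$) has $\rho_j\to\infty$.*

*(c) The long-step method for (HSDP$_1$) with $\gamma_1\in(0,1/2]$ has $\rho_j\to2/\gamma_1-1$.*

*Under (U), part (c) holds for all $\gamma_1\in(0,1)$, $p\in[1,\infty]$, and $\beta\in(0,1)$. In that case a nonterminating long-step method for (HSDP$_2$) has $\rho_j\to3-2/\gamma_2$.*

**Proof:** In (a) we have $\sigma=1$ and $a=\rho\ge1$. Lemma 3 applies, and (6) reads $|\rho-2|\le\rho\|r\|/\beta$. Hence $\rho_j\to2$.

In (b) we have $a=1$ and $\sigma=1/\rho$. If $\sum\sigma_j<\infty$, the claim is immediate. Otherwise Lemma 3 gives $r^j\to0$, while (4) gives $\beta=\rho_j\|r^j\|$.

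In (c),

$$a=(\rho-1)\frac{\gamma_1}{1-\gamma_1},$$

and $\sigma=\alpha_1\gamma_1$ is bounded away from zero. If $\gamma_1\le1/2$, then $\sigma<1$ and Lemma 3 gives $r^j\to0$. Under (U) the same conclusion holds for all $\gamma_1$, $p$, and $\beta$.

Since $a$ grows linearly with $\rho$, (5) shows that the $\rho_j$ are bounded. Then (6) gives $|a_j-1|\to1$. As $a_j\ge\sigma_j$ is bounded away from zero, $a_j\to2$, which is the stated limit. The last assertion follows from the correspondence $1/\gamma_1+1/\gamma_2=2$. □

Nonterminating runs do exist. Under (U) we have $r=O(\theta)$. By (5), every admissible forward step from a boundary point with sufficiently small $\theta$ then has gain below four. A long-step method for (HSDP$_2$) started there never terminates. Letting $\gamma_2$ grow shows that the constant $3$ is best possible. Since $\alpha_2\to2/\gamma_2$ along these runs, it is also best possible under (N).

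Some hypothesis is needed in Theorem 1. Take $m=0$, $c=0$, and $s^0=e$, so that $F_2=\{(x,e):x>0\}$. Then $\delta^+=(1-\alpha_2)\delta/\rho$. For any $\rho>1$, the choices $\alpha_2=\rho+1$ and $\gamma_2=2\rho/(\rho+1)$ give gain $\rho$ and $\delta^+=-\delta$.

Under (U) there is also a bound for the one-sided neighborhood, whose boundary is $\min_l\delta_l=-\beta$. At a boundary point some $\delta_l$ is at least $\beta/n$. That component of (4) gives $a-1\le n+n\rho\|r\|_\infty/\beta$. Thus greedy forward runs have $\limsup\rho_j\le n+2$, and again cannot be superlinear.

## 5. An exponential separation

Asymptotic rates might be irrelevant if the algorithm could stop early. We now show that the difference can appear before the status of the problem is settled. Consider

$$\text{minimize }\ (1+\eta)x_1-\zeta x_2\quad\text{subject to }\ x_1,x_2\ge0, \tag{11}$$

where $0<\eta\le1$ and $\zeta=2^{-L}$, with the standard start $x^0=s^0=e$. The problem is unbounded. An iterate *certifies* this if $(1+\eta)x_1-\zeta x_2<0$.

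Equations (1) and (2) become

$$\begin{aligned}
s_1&=(1+\eta)\tau-\eta\theta, &\qquad (1+\eta)x_1+\kappa&=\zeta x_2+(2+\eta-\zeta)\theta,\\
s_2&=(1+\zeta)\theta-\zeta\tau, & (2+\eta-\zeta)\tau&=3+\eta x_1-(1+\zeta)x_2 .
\end{aligned} \tag{12}$$

By (7), every variable is at most $6$ when $\theta\le1$. In a narrow neighborhood we then have $x_1\ge\theta/12$, so a certificate requires $\theta<72\zeta$.

Conversely, $s_2>0$ gives $\tau<2\theta/\zeta$, and hence $\kappa>\zeta/4$. By (12), the objective in (11) is less than $3\theta-\zeta/4$. So every point of the neighborhood with $\theta\le\zeta/12$ is a certificate, and so is any point at which a method terminates.

Put $\chi:=\zeta/\theta$ and $\varphi:=x_2-1$.

**Lemma 4.** *There is an absolute constant $C\ge1$ with the following property. If two points of $F_1$ satisfy (3) with $\zeta\le\theta\le1$, $\rho\ge1$, and $\sigma\ge0$, then*

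$$|\varphi^+-(1-\sigma)\varphi|\le C(1+\sigma)\chi,\qquad \|r\|\le C\big(\eta\theta+\sigma|\varphi|+(1+\sigma)\chi\big).$$

**Proof:** From (12) we have $s_2/\theta=1+O(\chi)$, so $x_2=w_2+O(\chi)$. Also $D_{s_2}/\theta=-(1-1/\rho)+O(\chi)$. Substitute these into the second component of (3), using $D_{x_2}=O(1)$, to get

$$D_{x_2}=\sigma(1-w_2)+O(\chi)=-\sigma\varphi+O((1+\sigma)\chi).$$

This is the first bound.

By (12), the variables $x_1,s_2,\kappa$ are $O(\theta)$ at both points, so their increments are $O(\theta)$. The increments of their partners $s_1,x_2,\tau$ are $O(\eta\theta+|D_{x_2}|)$. This gives the second bound. □

**Theorem 3.** *Fix a narrow neighborhood. There is a rational $\eta>0$ such that the following hold for (11) from the standard start, with constants depending only on $\beta$.*

*(a) Any sequence of forward steps for (HSDP$_2$), each ending on the boundary, needs at least $L/2-O(1)$ steps to reach a certificate. The step sizes are unrestricted.*

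*(b) The largest-step method for (HSDP$_1$) reaches a certificate in $O(\log L)$ steps.*

**Proof:** Let $\varepsilon:=\beta/(40C)\le1/80$ and fix a rational $\eta\in(0,\varepsilon]$. We may assume that $L$ is large.

(a) At the start $w=e$. By (3), the first displacement is $(1-1/\rho)(\Delta x,\Delta s)$, where $(\Delta x,\Delta s)\in\mathcal L$ solves $\Delta x+\Delta s=-e$. This solution is continuous in $\zeta$, and for $\zeta=0$ equations (12) give

$$\Delta\tau=-\frac{\eta(1+\eta)}{2+2\eta+\eta^2},\qquad \Delta\kappa=-\frac{2+\eta}{2+2\eta+\eta^2}.$$

Thus $\|\Delta x\Delta s\|$ is bounded away from zero. Since $\|\delta^1\|=\rho_0(1-1/\rho_0)^2\|\Delta x\Delta s\|$, we have $\rho_0\le K$ for a constant $K\ge1$. When $w=e$, equation (3) also holds with $\sigma=0$, so Lemma 4 gives $|\varphi_1|\le C\zeta$.

Hence the inequalities

$$\chi_j\le K4^j\zeta,\qquad |\varphi_j|\le2CK4^j\zeta \tag{13}$$

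hold for $j=1$. Suppose they hold for some $j\ge1$ with $2CK4^j\zeta\le\varepsilon$. Lemma 4 gives $\|r\|\le\beta(1+\sigma)/20$. By (5), $\sigma\le2+(1+\sigma)/20$, so $\sigma<3$ and $\|r\|\le\beta/5$. A second use of (5) gives $\rho<4$, and Lemma 4 gives $|\varphi_{j+1}|\le2|\varphi_j|+4C\chi_j$. So (13) holds for $j+1$.

It follows that $\chi_j\le\varepsilon<1/72$ for all $j\le L/2-O(1)$. None of these iterates is a certificate.

(b) Here $\sigma=1/\rho\le1$, so $|\varphi_{j+1}|\le|\varphi_j|+2C\chi_j$ while $\chi_j\le1$. The $\chi_j$ grow at least geometrically and $\varphi_0=0$. Hence there is a constant $K'>8C/\beta$ such that $|\varphi_j|\le\beta/(2C)$ whenever $\theta_j\ge K'\zeta$.

At such an iterate, unless the method terminates, (4) and Lemma 4 give

$$\beta=\rho\|r\|\le C\rho(\eta\theta+2\chi)+\beta/2 .$$

Therefore

$$\theta^+\le\frac{2C}{\beta}(\eta\theta^2+2\zeta)\le\max\{\theta^2/10,\ 8C\zeta/\beta\}.$$

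So $\theta<K'\zeta$ after $O(\log L)$ steps. A constant number of further steps gives $\theta\le\zeta/12$. □

In particular, the two largest-step methods need $O(\log L)$ and $\Theta(L)$ iterations, although their starting points, central paths, and neighborhoods correspond under $\Phi$.

## 6. Extensions

A natural way to accelerate a path-following method is to use higher derivatives, as in Monteiro, Adler, and Resende [10]. Given a point of $F_i$, consider the analytic curve through it at $z=0$ that satisfies the linear equations and

$$x(z)s(z)=(1-\alpha_iz)\,xs+\alpha_i\gamma_iz\,\mu_ie .$$

A *step of degree $k$* evaluates the degree-$k$ Taylor polynomial of this curve at $z=1$. Degree one gives the steps of Section 2. The gap is affine, so the formula for $\mu_i^+$ is unchanged.

From a central point, with any $\gamma_i\ne1$, the curve is the central path parametrized affinely by $\mu_i$. We then call the step a *predictor*. The two predictors correspond for $k=1$ [6]. For larger $k$ their orders move in opposite directions. The bound for (HSDP$_1$) below is of a known type [12], and the analyticity of the path at its end point is also known [4]. We derive both from Lemma 2.

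Write $P_k(t):=\sum_{l=0}^k(-t)^l$.

**Theorem 4.** *Suppose the central path of (HSDP$_1$) is not straight. Then $q:=Be\neq0$. Fix $k\ge1$, $p$, and $\beta$. Starting from the central point with parameter $\theta$, let $\theta^+$ be the infimum of the parameters of the points in the neighborhood reached by the degree-$k$ predictor. As $\theta\to0$,*

$$\theta^+=O(\theta^{k+1})\ \text{ for (HSDP}_1),\qquad \theta^+\sim\big(\|q\|_p/\beta\big)^{1/k}\,\theta^{1+1/k}\ \text{ for (HSDP}_2).$$

**Proof:** If $q=0$, then the points $(e,\theta e)$ form the central path, which is straight. So $q\ne0$.

The path solves $(e+h+\theta B\tilde v)\tilde v=e$ with $(h,\tilde v)\in T\times T^\perp$. At $\theta=0$ this has the solution $(0,e)$, where the derivative is the invertible map $(h',\tilde v')\mapsto h'+\tilde v'$. The solution is therefore analytic near $\theta=0$. Differentiating gives

$$u(\theta)=e+\theta q+O(\theta^2),\qquad \tilde v(\theta)=e-\theta q+O(\theta^2).$$

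In $F_1$, the Taylor error at any $\theta'\in(0,\theta]$ is $O(\theta^{k+1})$. The predicted point has $u>0$ and $uv=\theta'e+O(\theta^{k+1})$. It is in the neighborhood when $\theta'$ is a sufficiently large multiple of $\theta^{k+1}$.

In $F_2$ the path is $(e/\theta+U(\theta),\tilde v(\theta))$, with $U$ analytic. We must replace $\theta$ by $\theta/(1+t)$ and expand in $t=\rho-1$. For any $G$ analytic at zero,

$$G(\theta/(1+t))=G(0)+G'(0)\,\theta/(1+t)+O(\theta^2)$$

uniformly for complex $|t|\le1/2$. By Cauchy's estimates, the degree-$k$ Taylor polynomial has the value $G(0)+G'(0)\theta P_k(t)+O(\theta^2\rho^k)$ at every $t\ge0$. Hence the predicted point, rescaled as in $F_1$, has

$$u^+=e+O(\theta+\theta^2\rho^{k-1}),\qquad \tilde v^+=e-\theta P_k(t)q+O(\theta^2\rho^k).$$

Now $P_k(t)=(-\rho)^k+O(\rho^{k-1})$. Also $e^Tq=0$ by skew-symmetry, so $q$ has entries of both signs. For small $\theta$, positivity of $\tilde v^+$ thus forces $\theta\rho^k=O(1)$. In that range $u^+>0$ and

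$$\|\delta^+\|_p=\theta\rho^k\|q\|_p+O(\theta^{1/k}).$$

The largest admissible gain therefore satisfies $\theta\rho^k\|q\|_p\to\beta$. □

Thus, with exact recentering after each predictor, raising the degree lowers the order of convergence for (HSDP$_2$). Without recentering, the bound of Theorem 1 becomes more severe.

**Theorem 5.** *Assume (U), and consider a greedy run of forward steps of fixed degree $k$ for (HSDP$_2$), with $\alpha_2\le1$. If $k$ is even, then $\limsup\rho_j\le2$. If $k$ is odd, then $\limsup\rho_j\le1+t_k$, where $t_k$ is the positive root of $t^{k+1}=t+2$. If moreover $\alpha_2=1$ throughout and $\theta_j\to0$, then $\rho_j\to2$ for every $k$.*

(The bounds for $k=1,3,5$ are $3$, about $2.35$, and about $2.21$. They decrease to $2$.)

**Proof:** As before, we may assume $\theta_j\to0$. Since $T=\{0\}$, the points of $F_2$ have the form $(e/\theta+B\tilde v,\tilde v)$ with $e^T\tilde v=N$, and $w=\tilde v(e+\theta B\tilde v)$. For bounded complex $w$ and small complex $\theta$, the contraction principle solves this equation uniquely in a fixed large ball. The solution is analytic and satisfies $\tilde v=w+O(\theta)$.

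Put $t:=\rho-1$ and $a:=\alpha_2\gamma_2\in(t,t+1]$. Along the curve defining the step,

$$\theta(z)=\frac{\theta}{1+tz},\qquad w(z)=e+\Big(1-\frac{az}{1+tz}\Big)\delta .$$

For $|z|\le1/(2\rho)$, the vector $w(z)$ is bounded and $|\theta(z)|\le2\theta$. So $\tilde v(z)-w(z)=O(\theta)$ on this disc, and Cauchy's estimates give

$$\tilde v^+=e+\pi\delta+O(\theta\rho^k),\qquad \pi:=1-a\,\frac{1-(-t)^k}{1+t}.$$

The new point lies in $F_2$, so $\tilde v^+$ is bounded and $w^+=\tilde v^++O(\theta)$. Both points are on the boundary, and hence $|\pi|=1+O(\theta\rho^k)$.

As $t\to\infty$ we have $|\pi|/\rho^k\to1$. The gains are therefore bounded, and each limit point $(t,a)$ satisfies $|\pi|=1$ and $t\le a\le t+1$.

If $k$ is even, then $t>1$ would give $\pi>1$, so $t\le1$. If $k$ is odd and $t>0$, then $\pi=-1$. In this case $t(1+t^k)\le a(1+t^k)=2(1+t)$, so $t\le t_k$. Finally, $\alpha_2=1$ gives $a=1+t$ and $\pi=(-t)^k$, so $t=1$. □

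To summarize, under our hypotheses a forward method for (HSDP$_2$) can keep its gains bounded away from three from above only if its centering error tends to zero. The first formulation has no such restriction. The predictor-corrector method, which recenters, is not affected by Theorem 1. We have not determined whether the bound of three holds for degenerate problems in wide neighborhoods when $\alpha_2\le1$, or what replaces it in semidefinite programming.

## References

1. Bonnans, J.F., Gonzaga, C.C. (1996): Convergence of interior point algorithms for the monotone linear complementarity problem. Math. Oper. Res. **21**, 1–25
2. Gonzaga, C.C. (1997): The largest step path following algorithm for monotone linear complementarity problems. Math. Program. **76**, 309–332
3. Gonzaga, C.C., Tapia, R.A. (1997): On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. SIAM J. Optim. **7**, 47–65
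4. Halická, M. (1999): Analytical properties of the central path at boundary point in linear programming. Math. Program. **84**, 335–355
5. McShane, K. (1994): Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem. SIAM J. Optim. **4**, 247–261
6. Mizuno, S., Todd, M.J. (2001): On two homogeneous self-dual approaches to linear programming and its extensions. Math. Program. **89**, 517–534
7. Mizuno, S., Todd, M.J., Ye, Y. (1993): On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981
8. Mizuno, S., Yoshise, A., Kikuchi, T. (1989): Practical polynomial time algorithms for linear complementarity problems. J. Oper. Res. Soc. Japan **32**, 75–92
9. Monteiro, R.D.C., Adler, I. (1989): Interior path following primal-dual algorithms. Part I: Linear programming. Math. Program. **44**, 27–41
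10. Monteiro, R.D.C., Adler, I., Resende, M.G.C. (1990): A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191–214
11. Nesterov, Yu.E., Todd, M.J., Ye, Y. (1999): Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems. Math. Program. **84**, 227–267
12. Stoer, J., Wechs, M., Mizuno, S. (1998): High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832–862
13. Wright, M.H. (1995): Why a pure primal Newton barrier step may be infeasible. SIAM J. Optim. **5**, 1–12
14. Ye, Y., Todd, M.J., Mizuno, S. (1994): An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67
15. Zhang, Y., Tapia, R.A., Dennis, J.E. (1992): On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms. SIAM J. Optim. **2**, 304–324
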